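\documentclass[]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\def\bA{\boldsymbol{A}}
\def\bB{\boldsymbol{B}}
\def\bD{\boldsymbol{D}}
\def\bI{\boldsymbol{I}}
\def\bO{\boldsymbol{O}}
\def\bP{\boldsymbol{P}}
\def\bQ{\boldsymbol{Q}}
\def\bU{\boldsymbol{U}}
\def\bzero{\boldsymbol{0}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\bPhi{\boldsymbol{\Phi}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{\mathsf{KL}}
\DeclareMathOperator{\Con}{\mathsf{Con}}

\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
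\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\title{Subspace Langevin Flows Can Converge in Finite Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Projecting the Wasserstein gradient of the Kullback--Leibler divergence onto a low-dimensional subspace is usually viewed as a trade of speed for cost. We show that it can make the flow terminate. For every smooth $\alpha$-strongly log-concave target on $\R^d$ and every proper divisor $r$ of $d$, we construct a continuous preconditioner $\bzero\preceq\bP_t(x)\preceq\bI$ of rank at most $r$ whose flow takes every initial law of finite entropy exactly to the target, at any prescribed time $T>2d/(\alpha r)$. This threshold is sharp. More generally, the optimal worst-case contraction of the divergence at time $T$ is exactly $\big(\frac{2-\tau}{2+\tau}\big)_+^2$, where $\tau=\alpha rT/d$. For a Gaussian with covariance $\bSigma$ and $r=1$, the threshold is $2\Tr\bSigma$. We also find the optimal exponential rate on Gaussians when the preconditioner depends on time alone.
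\end{abstract}

\section{Introduction}

The law of the Langevin diffusion follows the Wasserstein gradient flow of the Kullback--Leibler (KL) divergence \cite{jko}. Subspace methods keep only a few components of this gradient at a time. Generalizing the random coordinate method of \cite{rclmc}, Maunu and Yao \cite{slmc} introduced Subspace Langevin Monte Carlo (SLMC) together with its continuous-time counterpart
\begin{equation}\label{eq:flow}
\partial_t\mu_t=\diver\Big(\mu_t\,\bP_t\,\nabla\log\frac{\mu_t}{\pi}\Big),
\end{equation}
where $\bP_t(x)$ is positive semidefinite and has low rank. For an $\alpha$-strongly log-concave target $\pi$, they show that the divergence contracts by a factor $\exp(-2\alpha\int_0^T m_t\,dt)$, where $m_t$ measures the alignment of the gradient with $\bP_t$. Under the normalization $\bP_t\preceq\bI$ we have $m_t\le1$, so the best case of this bound is the guarantee for the unprojected flow.

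We ask whether that ceiling is real: \emph{how fast can a subspace flow be when the subspaces are chosen as well as possible?} There are good reasons to expect no gain. From any given law, projecting can only reduce the rate at which entropy is dissipated. The generator is reversible at every instant, so there is no stirring drift and no momentum. If $\bP$ does not depend on time, decreasing it can only decrease the spectral gap.

Nevertheless, a well-chosen subspace flow can reach the target in finite time, from all initial laws at once. The unprojected flow never does this. We prove the following.
\begin{enumerate}
\item In every dimension $d\ge2$, each smooth strongly log-concave target has a flow of rank one that reaches it exactly in finite time. The preconditioner is continuous, is bounded by the identity, and does not depend on the initial law (Theorem \ref{thm:main}).
\item Every subspace flow obeys a speed limit in terms of the covariance of the target (Theorem \ref{thm:lower}). When $r$ is a proper divisor of $d$, the two results match, constants included, and give the optimal worst-case contraction at every time (Corollary \ref{cor:sharp}).
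\item For Gaussian targets and preconditioners that depend on time alone, as in SLMC itself, the optimal rate is the sum of the $r$ \emph{largest} curvatures divided by $d$ (Theorem \ref{thm:linear}). Rank one therefore beats the unprojected flow asymptotically once the condition number exceeds $d$.
\end{enumerate}
These results concern continuous-time dynamics. Our preconditioners use full knowledge of the target, and we make no claim about oracle complexity.

\subsection{Structure of Paper}

Section \ref{sec:background} fixes the notion of solution, recalls two standard tools, and reviews earlier work. The flow is built in Section \ref{sec:construction}. Section \ref{sec:theory} states the guarantees and compares them with what other preconditioners achieve. Section \ref{sec:examples} applies them to the three families of targets studied in \cite{slmc}. Proofs are in Appendix \ref{app:proofs}.

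\subsection{Notation}

The target is $\pi\propto e^{-V}$ with $V\in C^\infty(\R^d)$ and $d\ge2$. We write $\cF(\mu)=\KL(\mu|\pi)$ and $\diver_\pi\xi=\diver\xi-\langle\nabla V,\xi\rangle$. The standard Gaussian measure in any dimension is $\gamma$, and $\varphi$ is its density on $\R$. Matrices are bold, $\|\cdot\|_2$ is the operator norm, and $|\cdot|$ is the Euclidean norm. The total variation norm of a signed measure is $\|\cdot\|_1$. Markov kernels act on measures from the right, so in $\mu KK'$ the kernel $K$ is applied first.

\section{Background}\label{sec:background}

Section \ref{subsec:flows} says what it means to solve \eqref{eq:flow} with a degenerate preconditioner. Sections \ref{subsec:linear} and \ref{subsec:transport} recall Gaussian flows and transport from a Gaussian. Section \ref{subsec:related} discusses related work.

\subsection{Subspace Gradient Flows}\label{subsec:flows}

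\begin{defn}
A \emph{rank-$r$ field} on $[0,T]$ is a continuous map $(t,x)\mapsto\bP_t(x)$ into the symmetric matrices of rank at most $r$, such that $\bzero\preceq\bP_t(x)\preceq\bI$ and $\bP_t\in W^{1,1}_{\mathrm{loc}}(\R^d)$ for each $t$.
\end{defn}

Thus $\bP_t(x)$ is dominated by an orthogonal projection of rank $r$, and nothing can be gained by speeding up the clock. Equation \eqref{eq:flow} is the Fokker--Planck equation of
\[
dX_t=(\diver\bP_t-\bP_t\nabla V)(X_t)\,dt+\sqrt2\,\bP_t^{1/2}(X_t)\,dW_t .
\]
Its dissipation is the projected Fisher information, which we define by duality:
\begin{equation}\label{eq:fisher}
\cI_t(\mu)=\sup_{\xi\in C_c^\infty(\R^d;\R^d)}\int\big(2\diver_\pi(\bP_t\xi)-\langle\xi,\bP_t\xi\rangle\big)\,d\mu .
\end{equation}
For a smooth positive density, this equals $\int|\bP_t^{1/2}\nabla\log(\mu/\pi)|^2d\mu$.

\begin{defn}\label{def:solution}
A \emph{solution} of \eqref{eq:flow} is a weakly continuous curve of probability measures such that $\sup_t\cF(\mu_t)<\infty$, the function $|\nabla\bP_t|$ is integrable against $d\mu_t\,dt$ on compact sets, and
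\begin{equation}\label{eq:weak}
\int\phi\,d\mu_t-\int\phi\,d\mu_0=\int_0^t\!\!\int\diver_\pi(\bP_s\nabla\phi)\,d\mu_s\,ds
\end{equation}
for all $t$ and all $\phi\in C_c^\infty(\R^d)$. It is \emph{dissipative} if $\cF(\mu_t)+\int_0^t\cI_s(\mu_s)\,ds\le\cF(\mu_0)$ for all $t$.
\end{defn}

We use the same terms for positive semidefinite preconditioners that are not bounded by $\bI$.

\subsection{Linear Flows}\label{subsec:linear}

For a matrix with $\|\bPhi\|_2\le1$, let $G_{\bPhi}$ be the kernel $z\mapsto N(\bPhi z,\bI-\bPhi\bPhi^T)$. It preserves $\gamma$. The following facts about Ornstein--Uhlenbeck processes are standard.

\begin{prop}\label{prop:ou}
Let $\pi=\gamma$, and let the preconditioner be a continuous path $\bB_t\succeq\bzero$ that does not depend on position. Define $\dot\bPhi_t=-\bB_t\bPhi_t$ with $\bPhi_0=\bI$. If $\KL(\nu|\gamma)<\infty$, then $\nu G_{\bPhi_t}$ is a dissipative solution, and it is the only curve of measures of bounded mass that starts at $\nu$ and satisfies \eqref{eq:weak}. Moreover,
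\begin{equation}\label{eq:oucontract}
\sup_{0<\KL(\nu|\gamma)<\infty}\frac{\KL(\nu G_{\bPhi}|\gamma)}{\KL(\nu|\gamma)}=\|\bPhi\|_2^2 .
\end{equation}
\end{prop}

\subsection{Transport from a Gaussian}\label{subsec:transport}

Let $\Theta$ be a smooth diffeomorphism with $\Theta_\#\gamma=\pi$, and relate two preconditioners by
\begin{equation}\label{eq:push}
\bP_t(\Theta(z))=D\Theta(z)\,\bQ_t(z)\,D\Theta(z)^T .
\end{equation}
For $\tilde\xi=D\Theta^T(\xi\circ\Theta)$, a change of variables gives
\[
\diver_\pi(\bP_t\xi)\circ\Theta=\diver_\gamma(\bQ_t\tilde\xi),\qquad
\langle\xi,\bP_t\xi\rangle\circ\Theta=\langle\tilde\xi,\bQ_t\tilde\xi\rangle .
\]
Hence $\Theta_\#$ is a bijection from solutions for $(\gamma,\bQ)$ to solutions for $(\pi,\bP)$, and it preserves both the divergence and the dissipation. We take $\Theta$ from the next result. Its first assertion is Caffarelli's contraction theorem \cite{caffarelli} (see also \cite{kimmilman}), and its second follows from Corollary 5 of \cite{cef}.

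\begin{thm}[\cite{caffarelli,cef}]\label{thm:caff}
If $V\in C^\infty(\R^d)$ and $\nabla^2V\succeq\bSigma^{-1}\succ\bzero$, then the optimal transport map $\nabla\psi$ from $N(0,\bSigma)$ to $\pi$ is $1$-Lipschitz. It is also a $C^\infty$ diffeomorphism of $\R^d$.
\end{thm}

\subsection{Review of Related Work}\label{subsec:related}

The best time-independent preconditioner is studied in \cite{ctz,lprss}. Cui, Tong and Zahm \cite{ctz} use the normalization $\int\Tr\bP\,d\pi=\Tr\Cov(\pi)$. They show that the spectral gap is then at most one, and that a Stein kernel attains this value under a regularity condition. Preconditioners that depend on both time and position are considered in \cite{falk}. For Gaussian targets, the optimal rates obtainable by adding a non-reversible linear drift were found in \cite{lnp,gm}.

On finite state spaces, it is known that less motion can mean faster mixing. Peres and Winkler \cite{pw} rule this out for monotone systems started from the top state, and Holroyd \cite{holroyd} gives examples outside that class. Closest to our question, Wang and Lu \cite{wanglu} show that temporarily lowering the conductances of a finite reversible network can speed up its relaxation. Exact averaging by finitely many stochastic matrices is studied in \cite{hsj}.

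The idea of passing a solution to ever faster modes, alternating between two coordinates, is due to Pli\'s \cite{plis} and Miller \cite{miller}; see \cite{klp} for an account. Miller obtains one nonzero solution of a uniformly parabolic equation that vanishes in finite time. Particular solutions with superexponential decay are constructed in \cite{klp,rowan2}. Rowan \cite{rowan1} makes all solutions on the torus constant in finite time by adding an incompressible drift that blows up. Our equation is degenerate, which Miller's is not. In return we treat all solutions simultaneously, with a bounded symmetric coefficient and no added drift, and we find the optimal time. We know of no earlier result of this kind.

Two smaller ingredients are also borrowed. Products of positive definite matrices can be rotations \cite{ballantine}. Bounding displacement by entropy dissipation, the first step of our lower bound, is the usual route to thermodynamic speed limits \cite{aurell}.

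\section{The Finite-Time Subspace Flow}\label{sec:construction}

By Section \ref{subsec:transport}, it suffices to build a preconditioner $\bQ_t$ for the target $\gamma$. Section \ref{subsec:transfer} shows that a rank-one flow can move all the information in one Gaussian variable into another. Section \ref{subsec:fold} finds Gaussian variables in the fine digits of a coordinate, where they can be moved almost for free. Section \ref{subsec:cascade} combines the two.

\subsection{Transferring Information Between Two Variables}\label{subsec:transfer}

A \emph{control} is a continuous path $c_t=(a_t,b_t)\in\R^2$ on a compact interval. Its \emph{matrix} is the final value of the solution of $\dot\bPhi_t=-c_tc_t^T\bPhi_t$ started from $\bI_2$.

\begin{lem}\label{lem:transfer}
Let $\rho\in[0,1)$ and $\theta>2\frac{1-\rho}{1+\rho}$. There is a control on $[0,1]$ with $a_t^2\le\theta$ for all $t$, whose matrix satisfies $\bPhi_{11}=\rho$.
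\end{lem}

With $b_t\equiv0$, we would have $\bPhi_{11}\ge e^{-\theta}$. With help from the second variable, we can reach $\bPhi_{11}=0$, so that the first variable forgets its initial value completely.

A change of time does not affect the matrix of a control. For any $\ell,\eta>0$, choose a $C^1$ increasing bijection $s:[0,\ell]\to[0,1]$ with $s'\le(1+\eta)/\ell$ and $s'(0)=s'(\ell)=0$. To \emph{run $c$ for time $\ell$} means to use the control $\sqrt{s'(t)}\,c_{s(t)}$, which vanishes at both endpoints.

\subsection{Gaussian Variables in the Fine Digits}\label{subsec:fold}

Fix $\delta\in(0,1/16]$. Cut $\R$ at a discrete set of points into open intervals $J$ of length at most $\delta$, each satisfying $\sup_J\varphi\le2\inf_J\varphi$. On each $J$, let $F:J\to\R$ be the increasing map that sends $\gamma(\cdot|J)$ to $\gamma$. The iterate $F^j$ is defined off a countable closed set, and we call the components of its domain its \emph{branches}.

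\begin{lem}\label{lem:fold}
For $j\ge0$, the map $F^j$ is a smooth diffeomorphism from each branch $J$ onto $\R$, and it sends $\gamma(\cdot|J)$ to $\gamma$. Set $g_j=1/(F^j)'$ on the branches and $g_j=0$ elsewhere. Then $g_j$ is locally absolutely continuous, and
\begin{equation}\label{eq:g}
0\le g_j\le\delta^j,\qquad g_j'(x)=x\,g_j(x)-F^j(x)\quad\text{on the branches}.
\end{equation}
\end{lem}

Split the coordinates as $z=(u,v,w)$, with $u,v\in\R^k$ and $w\in\R^{d-2k}$. Letting $F$ act coordinatewise, define
\[
y_{-1}=v,\qquad y_0=u,\qquad y_{n+2}=F(y_n).
\]
An \emph{$n$-cell} is a connected component of the set on which $y_n$ and $y_{n+1}$ are both defined. By Lemma \ref{lem:fold}, the \emph{chart} $\zeta=(y_n,y_{n+1},w)$ maps each $n$-cell diffeomorphically onto $\R^d$ and sends the normalized restriction of $\gamma$ to $\gamma$. The only $(-1)$-cell is $\R^d$.

For $i\le k$, the coordinate vector field of the $i$th component of $y_n$ is
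\[
Y_{n,i}=g_{\lceil n/2\rceil}(u_i)\,\partial_{u_i}\quad(n\text{ even}),\qquad
Y_{n,i}=g_{\lceil n/2\rceil}(v_i)\,\partial_{v_i}\quad(n\text{ odd}).
\]

\begin{defn}\label{def:move}
For $n\ge0$, the \emph{level-$n$ move} with control $c_t=(a_t,b_t)$ is the preconditioner
\[
\bQ_t=\sum_{i=1}^k(a_tY_{n,i}+b_tY_{n+1,i})(a_tY_{n,i}+b_tY_{n+1,i})^T .
\]
\end{defn}

A move is continuous on all of $\R^d$ and has rank at most $k$. In the chart of any $n$-cell, it becomes the position-independent matrix $(c_tc_t^T\otimes\bI_k)\oplus\bzero$. If the control has matrix $\bPhi$, the \emph{kernel of the move} applies $G_{\bPhi}$ to each pair $(y_{n,i},y_{n+1,i})$ and leaves the cell and $w$ unchanged. We use the same letter for a move and its kernel.

\subsection{The Cascade}\label{subsec:cascade}

For $n\ge1$, we use two moves of level $n$, each run for time $\delta^{n/2}$:
\begin{itemize}
\item The \emph{transfer} $S_n$ uses the control of Lemma \ref{lem:transfer} with $\rho=0$ and $\theta=3$.
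\item The \emph{damping} $D_n$ uses a control that points along the first axis and then along the second, with matrix $e^{-n}\bI_2$. We take it to be $\sqrt n$ times a fixed control.
\end{itemize}
To resample $y_n$ exactly, one can resample $y_{n+1}$, apply $S_n$, and resample $y_{n+1}$ again. This suggests a recursion like that of the Tower of Hanoi. We define the \emph{level-$n$ cascade} as the concatenation
\begin{equation}\label{eq:cascade}
\mathsf C_n=(\mathsf C_{n+1},\ S_n,\ \mathsf C_{n+1},\ D_n),
\qquad\text{of length}\quad\ell_n=\frac{2\delta^{n/2}}{1-2\sqrt\delta}.
\end{equation}
Since $\ell_n=2\ell_{n+1}+2\delta^{n/2}$, repeated subdivision places $2^{m-n+1}$ moves of each level $m\ge n$ inside $\mathsf C_n$. The times interior to no move form a closed null set, on which we put $\bQ_t=\bzero$. The recursion has no base case. The role of the damping is to stop information from returning from infinitely fine scales.

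Finally, a \emph{round} for the pair $(u,v)$ is the concatenation $(\mathsf C_1,S_0,\mathsf C_1)$. Here $S_0$ is the level-$0$ move whose control is given by Lemma \ref{lem:transfer} for a chosen $\rho$. As $\delta\to0$, the cascades take no time, and only $S_0$ has a cost. The full flow performs one round for each block $u$ in a partition of the coordinates.

\section{Theoretical Analysis of Optimal Subspace Flows}\label{sec:theory}

After fixing assumptions in Section \ref{subsec:assump}, we treat preconditioners that depend on time alone in Section \ref{subsec:timeonly}. Section \ref{subsec:main} contains the main theorem, Section \ref{subsec:lower} shows that it is sharp, and Section \ref{subsec:compare} compares the results.

\subsection{Core Assumptions}\label{subsec:assump}

The construction needs only relative strong convexity. No upper bound on the Hessian is required.

\begin{assump}\label{assump:convex}
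We have $\nabla^2V\succeq\bSigma^{-1}$, where $\bSigma\succ\bzero$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$.
\end{assump}

Group these eigenvalues into consecutive eigenblocks of size $r$, the last possibly smaller, and add up the largest one from each block:
\[
\Lambda_r(\bSigma)=\sigma_1^2+\sigma_{r+1}^2+\sigma_{2r+1}^2+\cdots\ \le\ \|\bSigma\|_2+\frac{\Tr\bSigma}{r}.
\]

\begin{defn}
A field on $[0,T]$ \emph{contracts by $\rho^2$} if every $\mu_0$ with $\cF(\mu_0)<\infty$ has a dissipative solution with $\cF(\mu_T)\le\rho^2\cF(\mu_0)$. It is \emph{exact} if it contracts by $0$. We write $\Con_r(\pi,T)$ for the infimum of such factors $\rho^2$ over rank-$r$ fields, and $T_r^\star(\pi)$ for the infimum of the times at which some rank-$r$ field is exact.
\end{defn}

\subsection{Preconditioners That Depend on Time Alone}\label{subsec:timeonly}

The SLMC algorithm uses matrices that do not depend on position, so that its drift has no divergence term. Lemma \ref{lem:transfer} already has a consequence in that setting.

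\begin{thm}\label{thm:linear}
Let $\pi=N(0,\bSigma)$, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\bSigma^{-1}$, and put $\bar\lambda_r=(\lambda_1+\dots+\lambda_r)/d$ for $1\le r\le d$. No position-independent rank-$r$ field on $[0,T]$ contracts by a factor smaller than $e^{-2\bar\lambda_rT}$. Conversely, there is $T_0=T_0(\bSigma)$ such that, for every $T\ge T_0$, some such field contracts by $e^{-2\bar\lambda_r(T-T_0)}$.
\end{thm}

For $r=d$, this rate equals the optimal non-reversible rate of \cite{lnp}. For $r=1$, it equals the optimal rate of \cite{gm} for a diffusion matrix of unit trace. Both rates are therefore attained by dynamics that are reversible at every instant.

\subsection{Convergence in Finite Time}\label{subsec:main}

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{assump:convex} holds. Let $1\le r\le d/2$, let $\rho\in[0,1)$, and let
\[
T>2\,\frac{1-\rho}{1+\rho}\,\Lambda_r(\bSigma).
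\]
There is a rank-$r$ field on $[0,T]$ for which \eqref{eq:flow} has exactly one solution from each $\mu_0$ with $\cF(\mu_0)<\infty$. This solution is dissipative and satisfies
\[
\KL(\mu_T|\pi)\le\rho^2\KL(\mu_0|\pi).
\]
In particular, if $T>2\Lambda_r(\bSigma)$, the field can be chosen so that $\mu_T=\pi$ for every such $\mu_0$.
\end{thm}

Uniqueness holds among all solutions in the sense of Definition \ref{def:solution}. The conclusion therefore does not depend on selecting a favorable solution of a degenerate equation. Ranks $r>d/2$ are covered by using rank $\lfloor d/2\rfloor$.

There is no conflict with the estimate of \cite{slmc}, which bounds the squared norm of the Wasserstein gradient from below by $2\alpha\cF(\mu_t)$. Our flow steers the law into regions where that bound is arbitrarily loose.

\begin{rem}
The flow can also start from a point. In the Gaussian variables, first run the Ornstein--Uhlenbeck process briefly in each coordinate. This turns every point mass into a nondegenerate Gaussian, and Theorem \ref{thm:main} applies from there.
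\end{rem}

\subsection{A Matching Lower Bound}\label{subsec:lower}

The lower bound requires no convexity.

\begin{thm}\label{thm:lower}
Let $\pi$ have a finite second moment, and let $\rho\in[0,1)$. If a rank-$r$ field on $[0,T]$ contracts by $\rho^2$, then
\begin{equation}\label{eq:lower}
\int_0^T\!\!\int\bP_t\,d\pi\,dt\ \succeq\ 2\,\frac{1-\rho}{1+\rho}\,\Cov(\pi).
\end{equation}
Consequently, $T\ge2\frac{1-\rho}{1+\rho}\max\{\|\Cov(\pi)\|_2,\ \Tr\Cov(\pi)/r\}$. If the field is exact, then also
\begin{equation}\label{eq:subg}
\E_\pi\, e^{\langle\lambda,X-\E_\pi X\rangle}\le e^{T|\lambda|^2/4}\qquad\text{for all }\lambda\in\R^d .
\end{equation}
\end{thm}

\begin{cor}\label{cor:sharp}
Let $r<d$ divide $d$, and put $\tau=\alpha rT/d$. Over smooth targets with $\nabla^2V\succeq\alpha\bI$,
\[
\max_\pi\Con_r(\pi,T)=\Big(\frac{2-\tau}{2+\tau}\Big)_+^2,
\qquad
\max_\pi T_r^\star(\pi)=\frac{2d}{\alpha r},
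\]
and both maxima are attained at $N(0,\bI/\alpha)$. For every Gaussian target,
\[
T_1^\star(N(0,\bSigma))=2\Tr\bSigma,
\]
and $\Lambda_r(\bSigma)\le T_r^\star(N(0,\bSigma))\le2\Lambda_r(\bSigma)$ for all $r\le d/2$, whether or not $r$ divides $d$.
\end{cor}

\subsection{Discussion}\label{subsec:compare}

Table \ref{tab:comp} compares classes of preconditioners on the worst-case target. The entry for $\bP(x)$ follows from the argument of \cite{ctz}. Since $\Tr\bP\le r$, some coordinate function has Rayleigh quotient at most $\alpha r/d$, which bounds the spectral gap of the reversible semigroup and hence its entropy decay. The entry for $\bP_t$ is Theorem \ref{thm:linear}. On this target, neither kind of dependence improves on $e^{-2\tau}$ alone, while the two together reach zero.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c c c c|}
\hline
Preconditioner & $\bI$ & $\bP(x)$ & $\bP_t$ & $\bP_t(x)$\\ \hline
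Rank & $d$ & $r$ & $r$ & $r$\\ \hline
Optimal KL factor & $e^{-2\alpha T}$ & $\ge e^{-2\tau}$ & $\ge e^{-2\tau}$ & $\big(\frac{2-\tau}{2+\tau}\big)_+^2$\\ \hline
Threshold for exactness & $\infty$ & $\infty$ & $\infty$ & $2d/(\alpha r)$\\ \hline
\end{tabular}
\caption{Contraction at time $T$ for $\pi=N(0,\bI/\alpha)$, with $r$ a proper divisor of $d$ and $\tau=\alpha rT/d$.}
\label{tab:comp}
\end{table}

We can also compare in the units of \cite{ctz}, where the average trace is at most $\Tr\Cov(\pi)$. The optimal time-independent preconditioner then contracts the $\chi^2$ divergence by $e^{-2t}$. For every Gaussian target, rescaling time in our rank-one flow gives a preconditioner within the same budget that is exact at any prescribed $t>2$.

\section{Examples}\label{sec:examples}

We evaluate the bounds on the three kinds of targets used in the experiments of \cite{slmc}.

\subsection{Ill-Conditioned Gaussians}

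Let $\bSigma=\diag(1,\kappa^{-1},\dots,\kappa^{-1})$ with $\kappa>d$. The unprojected flow has rate $1$, while position-independent flows of rank one attain the rate $\kappa/d$. With dependence on position, $T_1^\star=2+2(d-1)/\kappa<4$. At time $4$, the unprojected flow still retains a fraction $e^{-8}$ of the divergence caused by a shift of the first coordinate.

\subsection{Bayesian Logistic Regression}

The negative log-likelihood is convex, so Assumption \ref{assump:convex} holds with $\bSigma$ equal to the covariance $\bSigma_\theta$ of the Gaussian prior. Hence $T_1^\star\le2\Tr\bSigma_\theta$ for every data set, regardless of the conditioning of the posterior.

\subsection{Funnel Distributions}

In a funnel, one coordinate $X_1$ is conditionally Gaussian with an unbounded conditional variance. Then $\E_\pi e^{cX_1^2}=\infty$ for every $c>0$, which is incompatible with \eqref{eq:subg}. No field of any rank is exact for such a target at any finite time.

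\section{Discussion}

Subspace flows are not limited by the speed of the gradient flow that they project. For strongly log-concave targets they can terminate, and the worst-case threshold is twice the relaxation time $d/(\alpha r)$ of the averaged preconditioner $(r/d)\bI$.

Several questions remain. We do not know whether the threshold itself is attained, and for general $\bSigma$ and $1<r\le d/2$ our Gaussian bounds can differ by a factor of two. Beyond strong log-concavity, the construction applies to any smooth Lipschitz diffeomorphic image of a Gaussian, while sub-Gaussian tails are necessary. It would be interesting to know whether exact flows exist precisely under a log-Sobolev inequality. Finally, our fields depend on the target and vary on very small scales. It is open how much of the gain survives when the field must be learned and the flow discretized.

\appendix

\section{Supplementary Proofs}\label{app:proofs}

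\subsection{Proof of Proposition \ref{prop:ou}}

\begin{proof}
The process $dZ_t=-\bB_tZ_t\,dt+\sqrt2\bB_t^{1/2}dW_t$ has kernel $G_{\bPhi_t}$, so its law satisfies \eqref{eq:weak}. For uniqueness, take $f\in C_c^\infty$ and test against $\chi(z/L)\,\E[f(Z_t)\,|\,Z_s=z]$, where $\chi$ is a smooth cutoff equal to one near the origin. The second factor solves the backward equation and has bounded spatial derivatives. Because the drift is linear, the terms involving derivatives of $\chi$ are uniformly bounded, and they vanish pointwise as $L\to\infty$. This determines the integral of $f$ at time $t$.

Suppose that $f_0=d\nu/d\gamma$ is smooth, positive, and constant outside a compact set. The density at time $t$ is $f_t(z)=\int f_0\,dG_{\bPhi_t^T}(z,\cdot)$. It is bounded above and below and has bounded spatial derivatives, so differentiating the entropy gives the dissipation inequality with equality. A general $\nu$ is a limit of such measures in total variation, with convergent entropies. The inequality passes to the limit by Fatou's lemma and the lower semicontinuity of $\KL$ and of \eqref{eq:fisher}.

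For \eqref{eq:oucontract}, we may assume that $\rho=\|\bPhi\|_2>0$. Then $G_{\bPhi}=G_{\rho\bI}G_{\bPhi/\rho}$. The first factor contracts $\KL(\cdot|\gamma)$ by $\rho^2$, by the Gaussian log-Sobolev inequality \cite{bgl}, and the second does not increase it. Equality holds for $\nu=N(e,\bI)$, where $e$ is a top right singular vector of $\bPhi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:transfer}}

\begin{proof}
For a small $\epsilon>0$, define a smooth curve $z_t=(p_t,q_t)$ on $[0,1]$ by
\[
p_t=1-(1-\rho)t,\qquad q_t=(1-\rho)\,t\,\sqrt{\frac{1+\epsilon-t}{t+\epsilon}} .
\]
The function $f(t)=t^2/(t+\epsilon)$ satisfies $f'\le1$ and $f\ge t-\epsilon$. Since $q_t^2=(1-\rho)^2f(t)(1+\epsilon-t)$, it follows that $q_t\dot q_t\le(1-\rho)^2(\frac12+\epsilon-t)$. Therefore
\[
\beta_t:=-\langle z_t,\dot z_t\rangle
\ge(1-\rho)-(1-\rho)^2\Big(\frac12+\epsilon\Big)
\ge(1-\rho)\Big(\frac{1+\rho}2-\epsilon\Big)>0 .
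\]
Set $c_t=\dot z_t/\sqrt{\beta_t}$. Then $-c_tc_t^Tz_t=\dot z_t$ and $z_0=(1,0)$, so $z_t$ is the first column of $\bPhi_t$. The matrix of the control thus has $\bPhi_{11}=p_1=\rho$. Finally,
\[
a_t^2=\frac{(1-\rho)^2}{\beta_t}\le\frac{2(1-\rho)}{1+\rho-2\epsilon},
\]
which is at most $\theta$ when $\epsilon$ is small.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fold}}

\begin{proof}
The first claim follows by induction, because the branches of $F^{j+1}$ are the preimages of the branches of $F^j$ inside the branches of $F$. On a branch $J$ of $F^j$, the change of variables formula reads
\[
g_j(x)\varphi(x)=\gamma(J)\,\varphi(F^j(x)).
\]
Differentiating gives the identity in \eqref{eq:g}. For $j=1$, the same formula gives $g_1\le2\delta\,\varphi(F)\le\delta e^{-F^2/2}$. So $g_1\le\delta$, and $g_1$ tends to zero at the ends of each branch. The relation $g_{j+1}=g_1\cdot(g_j\circ F)$ now shows inductively that $g_j\le\delta^j$ and that $g_j$ is continuous on $\R$.

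Since $F^j$ preserves $\gamma$, it is locally integrable, and hence so is $g_j'$. A continuous function that is differentiable off a countable set, with a locally integrable derivative, is locally absolutely continuous.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}

\begin{proof}
Take $\bSigma^{-1}=\diag(\lambda_1,\dots,\lambda_d)$. In the variable $z=\bSigma^{-1/2}x$, the preconditioner is $\bB_t=\bSigma^{-1/2}\bP_t\bSigma^{-1/2}$. By Proposition \ref{prop:ou}, the best contraction factor of the field is $\|\bPhi_T\|_2^2$. Ky Fan's inequality gives $\Tr\bB_t\le d\bar\lambda_r$, and so
\[
\|\bPhi_T\|_2^d\ge\det\bPhi_T=\exp\Big(-\int_0^T\Tr\bB_t\,dt\Big)\ge e^{-d\bar\lambda_rT}.
\]

For the converse, call a matrix \emph{reachable} if it is the final value of $\bPhi_t$ for a continuous path $\bB_t\succeq\bzero$ of rank at most one that vanishes at its endpoints. After slowing down time, such a path comes from a rank-one field. Products of reachable matrices are reachable. So is every positive definite matrix of norm at most one, by treating its eigenvectors in turn.

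Work in a coordinate plane, and let $\bPhi_t$ come from Lemma \ref{lem:transfer} with $\rho=0$. Each $\bPhi_t$ is reachable. Write its polar decomposition as $\bPhi_t=\bA_t\bO_t$, with $\bA_t\succ\bzero$. The rotation $\bO_t$ is continuous in $t$ and starts at $\bI_2$. Also $\bO_1\ne\bI_2$, because the final matrix has a zero diagonal entry and so is not positive definite. For some $t$ and some integer $N$, the angle of $\bO_t$ is therefore $\pm90^\circ/N$. For small $\epsilon>0$, the matrix $\epsilon\bO_t=(\epsilon\bA_t^{-1})\bPhi_t$ is reachable, and its $N$th power is a multiple of a quarter turn.

Composing these matrices over the planes $(1,2),\dots,(d-1,d)$ gives a reachable $\bU$ that permutes the coordinate axes in a single cycle and satisfies $\|\bU\|_2\le1$. Let $t_0$ be the time it takes. For $s\ge0$, the matrix $\bD=\diag(e^{-s\lambda_1},\dots,e^{-s\lambda_r},1,\dots,1)$ is produced in time $s+1$ by a multiple of the projection onto the first $r$ axes, switched on and off continuously. Under $(\bU\bD)^d$, each axis visits every position once and returns. This matrix is therefore diagonal, with norm at most $e^{-sd\bar\lambda_r}$. It takes time $T=ds+T_0$, where $T_0=d(t_0+1)$.
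\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We first analyze one round, with target $\gamma$. Constants $C$ do not depend on the levels $m$ and $n$. We begin with three estimates, in which $h_m=1+|y_m|+|y_{m+1}|$.

Each $y_m$ is standard Gaussian under $\gamma$. The entropy inequality $\int f\,d\mu\le\KL(\mu|\gamma)+\log\int e^fd\gamma$, applied to $f=|y_m|^2/4$ and $f=|y_{m+1}|^2/4$, gives
\begin{equation}\label{eq:moment}
\int h_m^2\,d\mu\le C\big(1+\KL(\mu|\gamma)\big).
\end{equation}

Next, let $t$ belong to a move of level $m$, let $-1\le n\le m$, and work in the chart $\zeta$ of an $n$-cell. There each $Y_{m,i}$ and $Y_{m+1,i}$ has the form $g_j(\zeta_l)\partial_{\zeta_l}$, where $j\ge\lfloor(m-n)/2\rfloor$ and $F^j(\zeta_l)$ is a component of $y_m$ or $y_{m+1}$. Put $\omega_n(t)=|c_t|^2\delta^{\lfloor(m-n)/2\rfloor}$, with $\omega_n=0$ outside the moves. By \eqref{eq:g}, we have $\|\bQ_t\|_2\le C\omega_n(t)$ and $|\nabla\bQ_t|\le C\omega_n(t)(|\zeta|+h_m)$ in this chart. Hence every smooth vector field $\xi$ in the chart satisfies
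\begin{equation}\label{eq:divbound}
|\diver_\gamma(\bQ_t\xi)|\le C\,\omega_n(t)\,h_m\,\big((1+|\zeta|)|\xi|+|\nabla\xi|\big)\quad\text{a.e.}
\end{equation}

Finally, $\int|c_t|^2dt\le Cm$ over a move of level $m\ge1$. Since $2\sqrt\delta\le1/2$,
\begin{equation}\label{eq:sum}
\int_{\mathsf C_n}\omega_n(t)\,dt\le C\sum_{m\ge n}m\,2^{m-n+1}\delta^{\lfloor(m-n)/2\rfloor}<\infty .
\end{equation}
In the same way, $\omega_{-1}$ is integrable over the whole round.

\begin{lem}\label{lem:move}
During a move, each initial law of finite entropy has exactly one solution. It is dissipative, and its final value is given by the kernel of the move.
\end{lem}

\begin{proof}
Let the move have level $n$. Restrict a solution to an $n$-cell and read it in the chart. It satisfies the linear equation of Proposition \ref{prop:ou}, so it is determined and evolves by the Gaussian kernel. Solutions are absolutely continuous, and the cells cover $\R^d$ up to a null set. This proves uniqueness.

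Conversely, evolve the restriction to each cell by the Gaussian kernel. We must allow test functions whose supports cross the cell boundaries. The inverse chart acts coordinatewise by inverse branches of $F^j$. By \eqref{eq:g}, these have first derivative $g_j(x)\le1$ and second derivative $g_j(x)(xg_j(x)-\zeta_l)$, where $x$ is the original coordinate. If $\xi\in C_c^\infty(\R^d;\R^d)$, then $x$ is bounded on its support. The pullback $\tilde\xi$ of Section \ref{subsec:transport} is therefore smooth and bounded, with $|\nabla\tilde\xi|\le C_\xi(1+|\zeta|)$.

In each cell of positive mass, the conditional laws have bounded entropy, and hence bounded second moments in the chart. Inserting a cutoff $\chi(\zeta/L)$ and letting $L\to\infty$ shows that the pullbacks of test functions and test fields are admissible in \eqref{eq:weak} and \eqref{eq:fisher} for the linear equation. We may sum over cells by \eqref{eq:moment} and the case $n=-1$ of \eqref{eq:divbound}. This gives \eqref{eq:weak} on $\R^d$. It also shows that $\cI_t(\mu_t)$ is at most the average of the dissipations of the conditional laws, weighted by the masses of the cells. These masses are constant, so the chain rule for entropy gives the dissipation inequality.
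\end{proof}

Let $R_n$ be the kernel that replaces $y_n$ by an independent standard Gaussian. That is, it resamples each coordinate of $u$ (for even $n$) or of $v$ (for odd $n$) from $\gamma$ conditioned on its current branch of $F^{\lceil n/2\rceil}$. The kernels $R_n$ and $R_{n+1}$ act on different coordinates, and the branches are nested. Therefore
\[
E_n:=R_nR_{n+1}=R_{n+1}R_n,\qquad R_nR_{n+2}=R_{n+2}R_n=R_n .
\]

Apply $R_{n+1}$ and then a level-$n$ move with matrix $\bPhi$. The new value of $y_{n,i}$ is Gaussian, with mean $\bPhi_{11}y_{n,i}$ and variance
\[
\bPhi_{12}^2+(\bI_2-\bPhi\bPhi^T)_{11}=1-\bPhi_{11}^2 ,
\]
independently over $i$. A second application of $R_{n+1}$ makes $y_{n+1}$ independent of these values. Writing $M_\rho$ for the kernel that applies $G_{\rho\bI}$ to $u$ alone, we obtain
\begin{equation}\label{eq:sandwich}
R_1S_0R_1=M_\rho R_1,\qquad R_{n+1}S_nR_{n+1}=E_n\quad(n\ge1).
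\end{equation}
Since $E_nD_n=E_n$, it follows for $n\ge1$ that
\begin{equation}\label{eq:hanoi}
E_{n+1}S_nE_{n+1}D_n=R_{n+2}E_nR_{n+2}D_n=E_n .
\end{equation}
So the kernels $E_n$ satisfy the recursion \eqref{eq:cascade}. The next lemma shows that the flow must follow them.

\begin{lem}\label{lem:cascade}
If $\mu$ is any solution during a round and $[s,t]$ is a level-$n$ cascade, then $\mu_t=\mu_sE_n$.
\end{lem}

\begin{proof}
We first show that $t'\mapsto\mu_{t'}E_n$ is constant on $[s,t]$. Fix an $n$-cell and a smooth compactly supported function $f(w)$, taking $f=1$ if $d=2k$. Let $\chi_L=\chi(y_n/L,y_{n+1}/L)$ with $L\ge1$. Extended by zero outside the cell, $f\chi_L$ belongs to $C_c^\infty(\R^d)$.

The preconditioner annihilates the $w$ directions, so $\bQ\nabla(f\chi_L)=\bQ\xi_L$ with $\xi_L=f\nabla\chi_L$. In the chart, $(1+|\zeta|)|\xi_L|+|\nabla\xi_L|$ is bounded uniformly in $L$ and tends to zero pointwise. By \eqref{eq:moment}, \eqref{eq:divbound} and \eqref{eq:sum}, dominated convergence applies to \eqref{eq:weak} on any subinterval of $[s,t]$. The integral of $f(w)$ over the cell is therefore constant. So the joint law of the cell and $w$ is constant, and this law determines $\mu_{t'}E_n$.

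Now let $K$ bound $\KL(\mu_{t'}|\gamma)$ over the round. Let $\varepsilon_n$ be the maximum of $\|\mu_t-\mu_sE_n\|_1$ over the finitely many level-$n$ cascades $[s,t]$ in the round. Markov kernels do not increase $\|\cdot\|_1$, so \eqref{eq:cascade}, Lemma \ref{lem:move} and \eqref{eq:hanoi} give
\[
\varepsilon_n\le2\varepsilon_{n+1}.
\]
For a second bound, let $t'$ be the start of the final move $D_n$ of the cascade. Then $\mu_t=\mu_{t'}D_n$ and $\mu_sE_n=\mu_{t'}E_n$. Condition on the cell and on $w$, and apply \eqref{eq:oucontract} with $\bPhi=e^{-n}\bI$. The chain rule for entropy gives
\[
\KL(\mu_{t'}D_n\,|\,\mu_{t'}E_n)\le e^{-2n}\KL(\mu_{t'}\,|\,\mu_{t'}E_n)\le e^{-2n}K .
\]
By Pinsker's inequality, $\varepsilon_n\le e^{-n}\sqrt{2K}$. Combining the two bounds yields $\varepsilon_n\le2^{m-n}e^{-m}\sqrt{2K}$ for every $m\ge n$. Since $2<e$, we conclude that $\varepsilon_n=0$.
\end{proof}

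\begin{lem}\label{lem:round}
During a round, each $\mu_0$ of finite entropy has exactly one solution. It is dissipative, and its final value is $\mu_0R_2M_\rho R_1R_2$.
\end{lem}

\begin{proof}
For each $N\ge1$, the round is a finite concatenation of level-$N$ cascades and moves of lower level. Lemmas \ref{lem:move} and \ref{lem:cascade} therefore determine the solution on every move. The moves are dense in time, so weak continuity gives uniqueness. The final value is $\mu_0E_1S_0E_1$, which has the stated form by \eqref{eq:sandwich}.

For existence, replace the preconditioner by zero on all moves of level greater than $N$. Finitely many moves remain, so Lemma \ref{lem:move} gives a dissipative solution $\mu^N$. It takes values in
\[
\cK=\{\mu:\KL(\mu|\gamma)\le\KL(\mu_0|\gamma)\}.
\]
This set is weakly compact. Its densities are uniformly integrable, so weak convergence within $\cK$ implies convergence against every bounded measurable function. By \eqref{eq:moment}, it also implies convergence against every measurable function dominated by a multiple of some $h_m$. In view of \eqref{eq:divbound} with $n=-1$, the map $\mu\mapsto\int\diver_\gamma(\bQ_t\xi)\,d\mu$ is then continuous on $\cK$, for each $t$ and each $\xi\in C_c^\infty$. In particular, $\cI_t$ is lower semicontinuous on $\cK$.

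The same estimates show that $|\frac{d}{dt}\int\phi\,d\mu_t^N|\le C_{\phi,\mu_0}\,\omega_{-1}(t)$ for $\phi\in C_c^\infty$, and this bound is integrable. By the Arzel\`a--Ascoli theorem, a subsequence of $\mu^N$ converges at every time to a weakly continuous curve in $\cK$. At each fixed time, the truncated preconditioner equals $\bQ_t$ for all large $N$. Dominated convergence now gives \eqref{eq:weak} for the limit, and Fatou's lemma with lower semicontinuity gives the dissipation inequality. The required integrability of $|\nabla\bQ_t|$ follows from its bound above and \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
After a rotation, assume that $\bSigma=\diag(\sigma_1^2,\dots,\sigma_d^2)$. Choose $\theta>2\frac{1-\rho}{1+\rho}$ and $\eta\in(0,1)$ with $(1+\eta)^2\theta\Lambda_r(\bSigma)<T$. Let $(a,b)$ be the control of Lemma \ref{lem:transfer} for this $\rho$ and $\theta$.

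Perform one round for each of the $\lceil d/r\rceil$ eigenblocks. Take $u$ to be the coordinates of the block, and take $v$ to be equally many other coordinates, which is possible because $r\le d/2$. If $\sigma^2$ is the largest eigenvalue in the block, run $S_0$ for time $(1+\eta)^2\theta\sigma^2$. The total duration is
\[
(1+\eta)^2\theta\Lambda_r(\bSigma)+2\lceil d/r\rceil\ell_1,
\]
which is less than $T$ for small $\delta$. Set $\bQ_t=\bzero$ for the remaining time. Define $\bP_t$ by \eqref{eq:push}, with $\Theta(z)=\nabla\psi(\bSigma^{1/2}z)$ and $\nabla\psi$ from Theorem \ref{thm:caff}.

We check that $\bP$ is a rank-$r$ field. Its rank is at most $r$ by Definition \ref{def:move}, and $\bP_t\in W^{1,1}_{\mathrm{loc}}$ by Lemma \ref{lem:fold}. Since $\nabla\psi$ is $1$-Lipschitz, we have $\|\bP_t(\Theta(z))\|_2\le\|\bSigma^{1/2}\bQ_t(z)\bSigma^{1/2}\|_2$. The vectors $\bSigma^{1/2}(a_tY_{n,i}+b_tY_{n+1,i})$ in a move involve disjoint pairs of coordinates, so this norm is the largest of their squared lengths. By \eqref{eq:g}, it is at most
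\[
\frac{\sigma^2\theta+\sigma_1^2\delta^2\max b^2}{(1+\eta)\,\theta\sigma^2}\quad\text{during }S_0,
\qquad
C\sigma_1^2\,n\,\delta^{n/2}\quad\text{during a move of level }n\ge1,
\]
where $C$ does not depend on $\delta$. For small $\delta$, all of these bounds are at most one. The moves of any one level form a continuous field, because there are finitely many of them and their controls vanish at the endpoints. The last bound shows that the sum over levels converges uniformly. Hence $\bQ$ and $\bP$ are continuous.

Applying Lemma \ref{lem:round} to the rounds in turn gives existence, uniqueness and dissipativity for $(\gamma,\bQ)$. The kernel $R_2M_\rho R_1R_2$ of a round is a tensor product of one-dimensional kernels that preserve $\gamma$. Each coordinate belongs to $u$ in exactly one round, so it meets $M_\rho$ exactly once. Collecting, coordinate by coordinate, the factors before and after that one, we find
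\[
\mu_T=\mu_0\,K\,G_{\rho\bI}\,K'
\]
for kernels $K$ and $K'$ that preserve $\gamma$. Data processing and \eqref{eq:oucontract} give $\KL(\mu_T|\gamma)\le\rho^2\KL(\mu_0|\gamma)$. Section \ref{subsec:transport} carries these conclusions over to $(\pi,\bP)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $\phi\in C_c^\infty$. Taking $\xi=s\nabla\phi$ in \eqref{eq:fisher} and optimizing over $s\in\R$ gives
\[
\Big(\int\diver_\pi(\bP_t\nabla\phi)\,d\mu\Big)^2\le\cI_t(\mu)\int\langle\nabla\phi,\bP_t\nabla\phi\rangle\,d\mu
\]
whenever $\cI_t(\mu)<\infty$. By \eqref{eq:weak} and Cauchy--Schwarz in time, every dissipative solution satisfies
\begin{equation}\label{eq:speed}
\Big(\int\phi\,d\mu_0-\int\phi\,d\mu_T\Big)^2\le\big(\cF(\mu_0)-\cF(\mu_T)\big)\int_0^T\!\!\int\langle\nabla\phi,\bP_t\nabla\phi\rangle\,d\mu_t\,dt .
\end{equation}

Normalize $\phi$ so that $\Var_\pi\phi=1$. Put $\bar\phi=\phi-\int\phi\,d\pi$ and $\cE=\int_0^T\!\int\langle\nabla\phi,\bP_t\nabla\phi\rangle\,d\pi\,dt$. For small $\epsilon>0$, start from $\mu_0=(1+\epsilon\bar\phi)\pi$, and take the solution provided by the hypothesis. Then
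\[
\int\bar\phi\,d\mu_0=\epsilon,\qquad\cF(\mu_0)=\frac{\epsilon^2}2+O(\epsilon^3).
\]
Pinsker's inequality gives $\sup_t\|\mu_t-\pi\|_1=O(\epsilon)$. Hence $p_\epsilon=\epsilon^{-1}\int\bar\phi\,d\mu_T$ is bounded, and the double integral in \eqref{eq:speed} equals $\cE+O(\epsilon)$. The entropy inequality, applied to the function $\epsilon p_\epsilon\bar\phi$, gives
\[
\cF(\mu_T)\ge\epsilon^2p_\epsilon^2-\log\int e^{\epsilon p_\epsilon\bar\phi}\,d\pi=\frac{\epsilon^2p_\epsilon^2}2+O(\epsilon^3).
\]
Let $p$ be a limit point of $p_\epsilon$ as $\epsilon\to0$. Since $\cF(\mu_T)\le\rho^2\cF(\mu_0)$, we have $|p|\le\rho$. Dividing \eqref{eq:speed} by $\epsilon^2$ and passing to the limit yields $(1-p)^2\le\frac12(1-p^2)\,\cE$. Thus
\[
\cE\ge2\,\frac{1-p}{1+p}\ge2\,\frac{1-\rho}{1+\rho}.
\]
By homogeneity, $\cE\ge2\frac{1-\rho}{1+\rho}\Var_\pi\phi$ for every $\phi\in C_c^\infty$.

For a unit vector $e$, truncate $\langle e,x\rangle$ smoothly and multiply it by a very slowly varying cutoff. This gives $\phi_j\in C_c^\infty$ with $|\phi_j(x)|\le|x|$ and $\sup|\nabla\phi_j|\to1$, such that $\phi_j\to\langle e,\cdot\rangle$ and $\nabla\phi_j\to e$ pointwise. Dominated convergence proves \eqref{eq:lower}. The bound on $T$ follows from $\bP_t\preceq\bI$ and $\Tr\bP_t\le r$.

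Suppose finally that the field is exact. Let $L=\sup|\nabla\phi|$, and take $\mu_0\propto e^{s\phi}\pi$ with $s>0$. Since $\mu_T=\pi$, inequality \eqref{eq:speed} gives
\[
\log\int e^{s\bar\phi}\,d\pi=s\int\bar\phi\,d\mu_0-\cF(\mu_0)\le sL\sqrt{T\cF(\mu_0)}-\cF(\mu_0)\le\frac{Ts^2L^2}4 .
\]
Applying this to $\phi_j$ and using Fatou's lemma proves \eqref{eq:subg}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sharp}}

\begin{proof}
A proper divisor $r$ of $d$ is at most $d/2$, and $\Lambda_r(\bI/\alpha)=d/(\alpha r)$. The condition of Theorem \ref{thm:main} then reads $\tau>2\frac{1-\rho}{1+\rho}$, or equivalently $\rho>\frac{2-\tau}{2+\tau}$. For $N(0,\bI/\alpha)$, Theorem \ref{thm:lower} forces $\rho\ge\frac{2-\tau}{2+\tau}$. This proves the first two identities. The Gaussian statements follow from the same theorems with $\rho=0$, because $\Lambda_1(\bSigma)=\Tr\bSigma$ and $\Lambda_r(\bSigma)\le2\max\{\|\bSigma\|_2,\Tr\bSigma/r\}$.
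\end{proof}

\end{document}
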